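# The AND and OR Rules for Gaussian Markov Random Fields: Exact False Discovery Limits and a Gap in Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nsSLOPE procedure of Lee, Sobczyk and Bogdan tunes each neighborhood of a Gaussian Markov random field to a false discovery rate $q$ and then symmetrizes. We ask what this last step does to the false edges. For well-conditioned graphs of bounded degree with detectable edges, under an irrepresentable condition, we find the asymptotic number of false edges under the OR rule, which nsSLOPE uses, and under the AND rule. With OR, the false discovery proportion always exceeds $q$. Without isolated nodes it is at most $4q$, and the factor 4 is sharp. With AND, it tends to zero for every $q$ once each node has a fixed share of its variance explained by its neighbors. A Hüsler–Reiss law describes the transition to this regime. We also show that AND tolerates a smaller penalty and can recover a graph from a constant factor fewer samples than OR. The factor can be arbitrarily close to two.

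## 1. Introduction

The edges of a Gaussian Markov random field (MRF) are the nonzero off-diagonal entries of its precision matrix. Neighborhood selection [1] estimates them by one sparse regression per variable. The nsSLOPE procedure [2] runs these regressions with the sorted $\ell_1$ penalty of SLOPE [3], aiming at a false discovery rate (FDR) of $q$ in each neighborhood.

Every pair of nodes is examined twice, once from each end, and the two answers have to be merged. The analysis in [2] concerns a single neighborhood, while the algorithm returns the merged graph. To connect the two, one has to know how often the two ends make the *same* mistake.

### From Neighborhoods to Graphs

The AND rule keeps a pair selected at both ends, and the OR rule keeps a pair selected at either end. Meinshausen and Bühlmann [1] showed that the rules agree asymptotically when the penalty is large enough to exclude all false edges. FDR tuning lies outside that regime.

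It is known that node-wise and graph-wise FDR can differ. Li and Maathuis [4] give an example, and Pournaderi [5] shows by simulation how false discoveries accumulate over families with little signal. Graph-wise control has been obtained with other statistics, including knockoffs [4] and corrected residual correlations [6], and Koka et al. [7] replace both rules by an average of votes. Asymptotic results on the FDR of SLOPE, such as [8], treat one regression. We know of no result on the joint law of the two selections at the penalty level where false edges appear.

In this paper, we determine that law. The two scores of a non-edge $\{i,j\}$ have asymptotic correlation $\sigma_i\sigma_j$, where $\sigma_i^2$ is the fraction of the variance of node $i$ left unexplained by its neighbors. From this we obtain (i) the limiting false discovery proportion (FDP) of both graphs, (ii) the exact exponent of the probability of a false edge under a constant penalty, and (iii) a separation between the sample sizes that the two rules need.

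## 2. nsSLOPE and Its Two Graphs

### 2.1. Sub-Problems

Let $X\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,\Sigma)$ rows, with $\Sigma_{ii}=1$. Put $\Theta=\Sigma^{-1}$, $S=X^\top X/n$ and $d=p-1$. Let $E$ be the edge set, $N_i$ the neighborhood of $i$, and $s_i=|N_i|$. Then
$$X_i=X_{-i}\beta^i+\nu_i,\qquad \beta^i_j=-\Theta_{ij}/\Theta_{ii},\qquad \nu_i\sim\mathcal N(0,\sigma_i^2I_n),\qquad \sigma_i^2=1/\Theta_{ii},$$
with $\nu_i$ independent of $X_{-i}$.

For $\lambda_1\ge\dots\ge\lambda_d>0$, write $J_\lambda(b)=\sum_m\lambda_m|b|_{(m)}$ and $\Lambda_m=\lambda_1+\dots+\lambda_m$. The algorithm of [2] alternates a SLOPE fit, with penalty $\hat\sigma_iJ_\lambda$, and the update of $\hat\sigma_i^2$ to the mean squared residual. We take the design on the scale $X_{-i}/\sqrt n$, for which SLOPE weights are defined. A fixed point is then a square-root SLOPE estimate [9]:
$$\hat\beta^i\in\arg\min_\beta\ \|X_i-X_{-i}\beta\|_2+J_\lambda(\beta).\tag{1}$$
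Our results hold for any choice of minimizer. Let $\hat N_i$ be its support.

### 2.2. Symmetrization

Define
$$\hat E_\vee=\{\{i,j\}:j\in\hat N_i\text{ or }i\in\hat N_j\},\qquad \hat E_\wedge=\{\{i,j\}:j\in\hat N_i\text{ and }i\in\hat N_j\},$$
and $\mathrm{FDP}(\hat E)=|\hat E\setminus E|/\max(|\hat E|,1)$. The last step of nsSLOPE replaces $\hat\Theta$ by $(\hat\Theta+\hat\Theta^\top)/2$. Barring exact cancellation, its graph is $\hat E_\vee$.

### 2.3. Choice of Weights

Let $\bar\Phi=1-\Phi$ and $\ell=\sqrt{2\log p}$. We consider two sequences.

- The *Benjamini–Hochberg (BH) weights* are $\lambda_m=\lambda(m)$, where $\lambda(x)=\bar\Phi^{-1}(qx/2d)$ and $q\in(0,1)$ is fixed.
- The *constant weights* are $\lambda_m=\lambda_0=\sqrt\gamma\,\ell$, with $\gamma>0$ fixed. Then (1) is the scaled LASSO of [10].

## 3. Analysis

We let $p\to\infty$, with $n$ and $\Sigma$ depending on $p$. The assumptions involve fixed constants $\Delta$, $M$ and $\eta>0$.

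1. **(A1)** All degrees are at most $\Delta$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.
2. **(A2)** $\|\Sigma_{N_iN_i}^{-1}\Sigma_{N_ij}\|_1\le1-\eta$ for all $i$ and all $j\notin N_i\cup\{i\}$.
3. **(A3)** $n$ grows faster than every power of $\log p$.
4. **(A4)** $\sqrt n\min_{\{i,j\}\in E}|\Theta_{ij}|/\ell\to\infty$.

Given (A1), the irrepresentable condition (A2) holds for forests and for disjoint cliques, the block model of [2].

Below, $c$ and $C$ are positive constants, and $x\lesssim y$ means $x\le\ell^Cy$ for large $p$. A quantity is *negligible* if it is $O(\ell^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-C})$ for every $C$. All bounds are uniform over nodes. Two nodes are *close* if their graph distance is at most $3\ell$, and *far* otherwise. A ball of radius $6\ell$ contains $p^{o(1)}$ nodes.

For node $i$, put
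$$z_i=\frac{X_{-i}^\top\nu_i}{\|\nu_i\|_2}\sim\mathcal N(0,\Sigma_{-i,-i}),\qquad \theta^i=\frac{\sqrt n\,\beta^i}{\sigma_i},\qquad h^i=\frac{\sqrt n\,(\hat\beta^i-\beta^i)}{\sigma_i}.$$
When $i$ is fixed we drop it, and write $\Sigma,S$ for the matrices without row and column $i$.

We use two standard facts. If $w\in\partial J_\lambda(b)$, then
$$w_lb_l\ge0\ \text{ for all } l,\qquad \sum_{l\in U}|w_l|\le\Lambda_{|U|}\ \text{ for all }U,\ \text{ with equality for }U=\operatorname{supp}b.\tag{2}$$
Thus, if the support has size $R$, then $|w_l|\ge\lambda_R$ on it and $|w_l|\le\lambda_{R+1}$ off it. Also, $|\Sigma_{jl}|\le1-1/M$ for $j\ne l$. Applying the Gaussian tail bound to $z_{ij}\pm z_{il}$ gives, for small fixed $\delta>0$,
$$\mathbb P\big(\min(|z_{ij}|,|z_{il}|)\ge(1-\delta)\ell\big)\le p^{-1-c}.\tag{3}$$

### 3.1. False Edges under the BH Weights

Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate $q$ on $(0,\infty)$. For integers $s\ge0$, define
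$$L_s=\max_{v\ge0}\prod_{m=1}^v\frac{s+m}{\Gamma_m},\qquad T_s=(s+1)\frac{L_{s+1}}{L_s},\qquad \mu_s=q\,\mathbb ET_s.$$
We will see that $\mu_s$ is the mean number of false neighbors of a node of degree $s$.

For $a\in(0,\infty)$, let
$$H_a(t,t')=t\,\bar\Phi\Big(\frac a2+\frac{\log(t/t')}a\Big)+t'\,\bar\Phi\Big(\frac a2+\frac{\log(t'/t)}a\Big),$$
extended continuously by $H_0(t,t')=\min(t,t')$ and $H_\infty=0$. We use the theorem of Hüsler and Reiss [11] in its tail form. Let $(Z,Z')$ be standard bivariate normal with correlation $\varrho\ge0$, and suppose $4(1-\varrho)\log p\to a^2\in[0,\infty]$. Then
$$\frac dq\,\mathbb P\big(|Z|>\lambda(t),\ |Z'|>\lambda(t')\big)\to H_a(t,t').\tag{4}$$
The two quadrants with opposite signs have probability $O(d^{-2})$ and do not contribute.

With $T'_s$ built from an independent Poisson process, set
$$a_{ij}=2\sqrt{(1-\sigma_i\sigma_j)\log p},\qquad \kappa_{ij}=q\,\mathbb EH_{a_{ij}}(T_{s_i},T'_{s_j}),$$
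$$\bar s=\frac1p\sum_is_i,\qquad \bar\mu=\frac1p\sum_i\mu_{s_i},\qquad \bar\kappa=\frac1{p^2}\sum_{i\ne j}\kappa_{ij}.$$

**Theorem 1.** *Assume (A1)–(A4) and use the BH weights. Both graphs contain all but $o_P(p)$ edges of $E$, and*
$$\frac{|\hat E_\wedge\setminus E|}p=\frac{\bar\kappa}2+o_P(1),\qquad \frac{|\hat E_\vee\setminus E|}p=\bar\mu-\frac{\bar\kappa}2+o_P(1).$$

Five lemmas precede the proof. The first determines $\mu_s$ to within $q^2/(1-q)^2$.

**Lemma 1.** $\displaystyle \frac{q(s+1)}{1-q}\le\mu_s\le\frac{q(s+1)}{1-q}+\frac{q^2}{(1-q)^2}$.

*Proof.* Let $P_s(v)$ be the product in the definition of $L_s$, and let $V_s$ be its maximizer. The event $V_s=v\ge1$ forces $\Gamma_v\le s+v$, which has probability at most $e^{-cv}$ for $v\ge C(s+1)$. Hence $\mathbb EV_s=O(s+1)$.

The value $L_s$ is also the maximum of $(s+1)\cdots(s+|A|)/\prod_{x\in A}x$ over finite sets $A$ of points of the process. If a point $t$ is added, the best set containing it has value $(s+1)L_{s+1}/t$. So $t$ belongs to the optimal set when $t<T_s$, and does not when $t>T_s$. The Mecke formula gives $\mathbb EV_s=\mu_s$.

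The identity $(s+1)P_{s+1}(v)=(s+v+1)P_s(v)$ gives $s+1+V_s\le T_s\le s+1+V_{s+1}$. Therefore
$$q(s+1+\mu_s)\le\mu_s\le q(s+1+\mu_{s+1}).$$
The left inequality is the lower bound. Iterating the right one gives $\mu_s\le\sum_{m\ge1}q^m(s+m)$, which is the upper bound. ∎

For $s=0$, the two bounds are the limiting mean numbers of errors of the linear step-down and step-up tests [12]. The next lemma describes how different sub-problems are coupled.

**Lemma 2.** *Assume (A1) and (A3), and let $I$ consist of at most four pairwise non-adjacent nodes. There are mutually independent $G_i\sim\mathcal N(0,\Sigma_{-I,-I})$ for $i\in I$, and $\xi_{ij}=\xi_{ji}\sim\mathcal N(0,1)$ for pairs in $I$, with the following property. Put*
$$Z_{il}=G_{il}\quad(l\notin I),\qquad Z_{ij}=\sigma_j\xi_{ij}+\sum_{l\in N_j}\beta^j_lG_{il}\quad(j\in I\setminus\{i\}).$$
*Then $Z_i\sim\mathcal N(0,\Sigma_{-i,-i})$, and $\|z_i-Z_i\|_\infty\lesssim n^{-1/2}$ w.o.p. The correlation of $Z_{ij}$ and $Z_{ji}$ is $\sigma_i\sigma_j$.*

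*Proof.* Since $\nu_i=X\Theta_i/\Theta_{ii}$ and $\Theta_{ij}=0$ within $I$, the vectors $\nu_i$, $i\in I$, and the matrix $X_{-I}$ are mutually independent. Apply Gram–Schmidt to the $\nu_i$ to obtain orthonormal vectors $f_i$. Set $G_i=X_{-I}^\top f_i$, and $\xi_{ij}=f_i^\top\nu_j/\sigma_j$ for $i<j$. Rotation invariance gives the stated joint law.

W.o.p. all these variables are $O(\ell^2)$, and
$$\nu_j/\sigma_j=\sum_{i<j}\xi_{ij}f_i+(\sqrt n+O(\ell^2))f_j.$$
Hence, up to errors $\lesssim n^{-1/2}$, we have $z_{il}=G_{il}$ for $l\notin I$, and $\nu_j^\top\nu_i/\|\nu_i\|_2=\sigma_j\xi_{ij}$ for $i\ne j$. The identity $X_j=\nu_j+X_{N_j}\beta^j_{N_j}$ gives both the remaining entries and the law of $Z_i$. ∎

We also need a version with finite range, obtained by polynomial approximation as in [13]. Let $P$ be the Taylor polynomial of $x^{-1/2}$ at $M$ of degree $\lfloor\ell\rfloor$. For the full $p\times p$ matrices, $\|P(\Theta)-\Sigma^{1/2}\|\le Ce^{-c\ell}$, and $P(\Theta)$ vanishes beyond distance $\ell$. In particular, $\Sigma_{jl}$ is negligible beyond distance $2\ell$.

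Realize $G_i$ as a subvector of $\Sigma^{1/2}g_i$, with standard normal $g_i\in\mathbb R^p$ independent of each other and of the $\xi_{ij}$. Define $\tilde Z$ like $Z$, but replace $\Sigma^{1/2}$ by $P(\Theta)$ with its rows normalized. Then $\|\tilde Z_i-z_i\|_\infty$ is negligible w.o.p., and $\tilde Z_{il}$ involves $g_i$ only within distance $\ell+1$ of $l$.

**Lemma 3.** *Assume (A1). Put $k=1$ for the BH weights and $k=\lceil p^{1-\gamma}\rceil$ for the constant weights, and suppose that $k/\sqrt n$ is negligible. Write $\|u\|_{(k)}=\|u\|_2+\|u\|_1/\sqrt k$. W.o.p., every solution of (1) satisfies $|\hat N|\lesssim k$ and $\|h\|_2\lesssim\sqrt k$, and some $w\in\partial J_\lambda(\theta+h)$ satisfies*
$$w=z-\Sigma h+\varepsilon,\qquad |\varepsilon^\top u|\lesssim\frac k{\sqrt n}\|u\|_{(k)}\quad\text{for all }u.\tag{5}$$

*Proof.* *Step 1: the noise.* We claim that w.o.p.
$$\sum_{l\le m}|z|_{(l)}\le\Lambda_m-m/\ell^2+\ell^2\sqrt{km}\qquad(1\le m\le d).\tag{6}$$
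The left side is a $\sqrt{Mm}$-Lipschitz function of a standard normal vector. By Gaussian concentration, it suffices to bound its mean by $\Lambda_m-cm/\ell+C\ell\sqrt{km}$.

For the BH weights, bound the sum by $mt+\sum_l(|z_l|-t)_+$ with $t=\lambda(m/q)$. This has mean $\int_0^m\lambda(x/q)\,dx$. The integral over $[0,1]$ is $O(\ell)$. For $1\le x\le d$ we have $\lambda(x/q)\le\lambda(x)-c/\ell$, because the normal hazard rate is $O(\ell)$ on $[0,\lambda_1]$. Finally, $\int_1^m\lambda(x)\,dx\le\Lambda_m$.

For the constant weights, bound the sum by $mt+\sqrt m\,\|(|z|-t)_+\|_2$ with $t=\lambda_0-1/\ell$. The squared norm has mean $O(k)$. This proves (6).

*Step 2: a cone condition.* Since $\sum_mm^{-1/2}|h|_{(m)}\le\ell\|h\|_2$, summation by parts in (6) gives
$$z^\top h\le J_\lambda(h)-\|h\|_1/\ell^2+\ell^3\sqrt k\,\|h\|_2.$$
Let $\hat\nu$ be the fitted residual. Optimality in (1) and $\|\hat\nu\|_2\ge\nu^\top\hat\nu/\|\nu\|_2$ give
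$$J_\lambda(\theta+h)-J_\lambda(\theta)\le z^\top h.\tag{7}$$
Assign the first $s$ weights to $N$, and use $\sum_m(\lambda_m-\lambda_{s+m})\le s\lambda_1$. This shows that the left side of (7) is at least $J_\lambda(h)-3s\lambda_1\|h\|_\infty$. Hence $\|h\|_1\lesssim\sqrt k\,\|h\|_2$.

*Step 3: linearization.* By the standard Gaussian covariance bound and a union bound, w.o.p. every principal submatrix of $S-\Sigma$ of order $2k$ has norm at most $\ell^2\sqrt{k/n}$. Splitting vectors into blocks of $k$ entries, in decreasing order of magnitude, gives
$$|u^\top(S-\Sigma)v|\le\ell^2\sqrt{k/n}\,\|u\|_{(k)}\|v\|_{(k)}\quad\text{for all }u,v.\tag{8}$$
In particular, $h^\top Sh\ge\|h\|_2^2/2M$.

Put $\chi=\|\nu\|_2/(\sigma\sqrt n)$ and $\hat\chi=\|\hat\nu\|_2/(\sigma\sqrt n)$. Comparison with $\beta=0$ in (1) shows that $\hat\chi=O(1)$ w.o.p. The optimality condition is $\hat\chi w=\chi z-Sh$. Thus $h^\top Sh\lesssim\|h\|_1$, and so $\|h\|_{(k)}\lesssim\sqrt k$. Since
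$$\hat\chi^2=\chi^2+(h^\top Sh-2\chi z^\top h)/n,$$
both $|\chi-1|$ and $|\hat\chi-1|$ are $\lesssim n^{-1/2}$. Now (5) follows from (8) and
$$\varepsilon=(1-\hat\chi)w+(\chi-1)z-(S-\Sigma)h.$$

*Step 4: the support.* Let $R=|\hat N|$. By (2) and (5),
$$\Lambda_R\le\sum_{l\le R}|z|_{(l)}+M\sqrt R\,\|h\|_2+R\|\varepsilon\|_\infty.$$
As $\|\varepsilon\|_\infty$ is negligible, (6) gives $R\lesssim\sqrt{kR}$. ∎

For the rest of Section 3.1 we use the BH weights. Fix an integer $K\lesssim1$, with $K\ge3\ell^8$, that bounds $|\hat N_i|$ in Lemma 3. Then $\lambda_1$ and $\lambda_{2K}$ are both $\ell+o(1)$, and $\lambda_K-\lambda_{2K}\ge c/\ell$.

Call an entry of $z_i$ *large* if its magnitude exceeds $\lambda_{2K}$. W.o.p. there are fewer than $9K$ large entries. Indeed, for $m=9K$, inequality (6) and the concavity of $y\mapsto\lambda(e^y)$ give
$$|z|_{(m)}\le\Lambda_m/m\le\lambda\big((m!)^{1/m}\big)\le\lambda(m/e)<\lambda_{2K}.$$

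For a finite family $x=(x_l)$, define
$$F_s(x)=\max_A\Big\{\sum_{l\in A}|x_l|-\sum_{m=1}^{|A|}\lambda_{s+m}\Big\},\qquad t_s(x)=\lambda_{s+1}+F_s(x)-F_{s+1}(x).$$
An entry appended to $x$ belongs to every maximizer for $F_s$ if its magnitude exceeds $t_s(x)$, and to none if its magnitude is smaller. If a maximizer for $F_{s+1}(x)$ has $v$ elements, testing it in $F_s$ gives the first inequality in
$$\lambda_{s+v+1}\le t_s(x)\le\lambda_{s+1}.\tag{9}$$
The second follows from $F_s\le F_{s+1}$.

Suppose that $s\le\Delta$ and that $x$ differs negligibly from a subfamily of $z_i$. By (6), all maximizers for $F_s$ and $F_{s+1}$ have fewer than $2\ell^8$ elements. We will use three consequences:

- $t_s(x)\ge\lambda_K$;
- entries of magnitude below $\lambda_K$ belong to no maximizer and can be deleted;
- a negligible change of $x$ changes $t_s(x)$ negligibly.

For $j$ far from $i$, put
$$t_{ij}=t_{s_i}\big((z_{il}):l\ne j,\ l\text{ far from }i\big),\qquad Y^\pm_{ij}=\mathbb 1\{|z_{ij}|>t_{ij}\mp\ell^{-2}\}.$$
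For $j$ close to $i$, put $Y_{ij}^\pm=0$.

**Lemma 4.** *Assume (A1)–(A4). Outside an event of negligible probability, $N_i\subset\hat N_i$ and $Y^-_{ij}\le\mathbb 1\{j\in\hat N_i\setminus N_i\}\le Y^+_{ij}$ for all $j$.*

*Proof.* Fix $\delta<\eta/2$ for which (3) holds. By union bounds, the following hold outside an event of negligible probability:

- $\|z\|_\infty\le\ell+1$;
- $|z_l|\le\delta\ell$ within distance $6\ell$ of $i$;
- no two entries within distance $6\ell$ of each other both have magnitude at least $(1-\delta)\ell$.

Let $A$ index the large entries and put $U=N\cup A$. Each node is close to at most one member of $A\cup\{i\}$. We show that $\hat N\subset U$ by a primal-dual witness [14].

By (5), $h$ is the unique minimizer over $u$ of
$$\tfrac12u^\top\Sigma u-(z+\varepsilon)^\top u+J_\lambda(\theta+u).$$
Because $|\hat N|\le K$, it remains the minimizer when $\lambda_m$ is raised to $\max(\lambda_m,\lambda_K)$. Let $h'$ solve this modified problem among vectors supported on $U$, and put $w'=z+\varepsilon-\Sigma h'$. Every modified weight is at least $\lambda_K$. So $h'=h$ provided that $|w'_l|\le\lambda_K$ for $l\notin U$.

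The matrix $\Sigma_{UU}$ differs negligibly from $\operatorname{diag}(\Sigma_{NN},I_A)$, and $\|w'_U\|_\infty\le\lambda_1$. Up to negligible errors,
$$h'_N=\Sigma_{NN}^{-1}(z-w')_N,\qquad h'_a=z_a-w'_a\quad(a\in A).\tag{10}$$
If $h'_a\ne0$, then $w'_a$ has the same sign and magnitude at least $\lambda_K$. Hence $|h'_a|\le2$. For $l\notin U$, again up to negligible errors,
$$|w'_l|\le\begin{cases}\delta\ell+(1-\eta)(\delta\ell+\lambda_1)&\text{if $l$ is close to $i$, by (A2)},\\(1-\delta)\ell+2&\text{if $l$ is close to a member of $A$},\\ \lambda_{2K}&\text{otherwise.}\end{cases}$$
Each bound is at most $\lambda_K-c/\ell$, so $h'=h$. By (10), $\|h_N\|_\infty=O(\ell)$, and (A4) gives $N\subset\hat N$.

Put $x_l=w_l+h_l$ for $l\in A$, and $x_l=z_l$ for the other far indices. By (10), $x$ differs negligibly from $z$ on these indices. On $A$ we have $|x_l|=|w_l|+|h_l|$. By (2), the set $\hat N\setminus N$ therefore maximizes the objective of $F_s(x)$ among subsets of $A$. The other entries are below $\lambda_K$, so it is a maximizer among all subsets. The properties of $t_s$ give the claim. ∎

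**Lemma 5.** *Assume (A1) and (A3). Let $I$ consist of two or four pairwise far nodes, and let $i\in I$ have degree $s$. Define $\tilde T_i$ by*
$$\lambda(\tilde T_i)=t_s\big((\tilde Z_{il}):l\text{ far from every member of }I\big).$$
*Then $\tilde T_i$ is uniformly integrable and converges in law to $T_s$.*

*Proof.* Each $\lambda^{-1}(|\tilde Z_{il}|)$ is uniform on $(0,d/q)$, and w.o.p. only the values in $(0,K]$ matter.

We use the process form of the Chen–Stein bound [15, Theorem 2]. Suppose that each indicator in a family is independent of the collection of indicators outside its neighborhood. Then the family is within $C(b_1+b_2)$, in total variation, of independent Poisson variables with the same means. Here $b_1$ sums the products of means over neighboring pairs, and $b_2$ sums the joint probabilities over distinct neighboring pairs.

Apply this to the indicators that the value with index $l$ lies in a given cell of a partition of $(0,K]$, with neighborhoods given by closeness. Then $b_1\le p^{-1+o(1)}$, and $b_2\le p^{-c}$ by (3), whatever the partition. The intensity is $q(1-O(p^{-1/2}))$. Refining the partition, we can couple the values in $(0,K]$ to equal the points $\Gamma_m\le K$ with probability $1-O(p^{-c})$. Since $\tilde T_i\le K$ w.o.p. and $\tilde T_i\le d/q$ always, failure of the coupling contributes $o(1)$ to the mean.

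For the family $(\lambda(\Gamma_m))_{\Gamma_m\le K}$, maximizers have at most $V^*$ elements, where $V^*$ is the last $v$ with $\Gamma_v\le\Delta+1+v$, or zero if there is none. This variable has exponential tails. By (9), $\lambda^{-1}(t_s)\le\Delta+1+V^*$, which gives uniform integrability.

Finally, $\ell(\lambda(x)-\lambda(y))\to\log(y/x)$ locally uniformly. Thus $\ell F_s\to\log L_s$ and $\ell F_{s+1}\to\log L_{s+1}$ almost surely, and $\lambda^{-1}(t_s)\to(s+1)L_{s+1}/L_s$. ∎

**Proof of Theorem 1.** By Lemma 4, the expected fraction of exceptional nodes is negligible. W.o.p. each node has at most $K$ selected neighbors and fewer than $9K$ nonzero $Y_{ij}^\pm$. This proves the claim about true edges. It also lets us sandwich the counts of false selections between the corresponding counts for $Y^-$ and $Y^+$, with error $o_P(p)$.

Fix either sign. Let $(D_{ij},\alpha_{ij})$ stand for either $(Y^\pm_{ij},\mu_{s_i})$ or $(Y^\pm_{ij}Y^\pm_{ji},\kappa_{ij})$. We claim that, uniformly over pairwise far nodes,
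$$p\,\mathbb ED_{ij}=\alpha_{ij}+o(1),\qquad p^2\,\mathbb ED_{ij}D_{i'j'}=\alpha_{ij}\alpha_{i'j'}+o(1).\tag{11}$$

Apply Lemma 2 with $I=\{i,j\}$ or $I=\{i,j,i',j'\}$. W.o.p., $t_{ij}$ differs negligibly from $\lambda(\tilde T_i)$ unless $z_i$ has a large entry $l\ne j$ close to $I$. By (3), such an entry occurs together with a large $z_{ij}$ with probability $O(p^{-1-c})$. Since $Z_{i'j'}$ is independent of $Z_i$, requiring also a large $z_{i'j'}$ lowers this to $O(p^{-2-c})$. The same applies to the other rows. In (11) we may therefore replace the scores by $\tilde Z$ and the thresholds by $\lambda(\tilde T_i)+O(\ell^{-2})$.

The variables $\tilde T_i$ for $i\in I$, the pair $(\tilde Z_{ij},\tilde Z_{ji})$ and the pair $(\tilde Z_{i'j'},\tilde Z_{j'i'})$ are mutually independent. The pair $(\tilde Z_{ij},\tilde Z_{ji})$ differs negligibly from a standard normal pair with correlation $\sigma_i\sigma_j$. A threshold shift of $O(\ell^{-2})$ amounts to multiplying $\tilde T_i$ by $1+o(1)$.

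Take any subsequence on which the degrees are constant and $a_{ij},a_{i'j'}$ converge in $[0,\infty]$. Condition on the thresholds and apply (4), which is locally uniform by monotonicity. The conditional probability for one pair is at most $C\tilde T_i/p$, so Lemma 5 permits taking expectations. This proves (11).

It remains to bound the terms $\mathbb ED_{ij}D_{i'j'}$ in which the two pairs have close members. If $i'$ is close to $i$ or $j$, or $i$ is close to $j'$, the bound of $9K$ large entries per row leaves only $p^{1+o(1)}$ nonzero products w.o.p. Otherwise only $j$ and $j'$ are close. There are $p^{3+o(1)}$ such terms, and Lemma 2 with $I=\{i,i'\}$ bounds each by $p^{-2+o(1)}$.

Chebyshev's inequality now gives
$$\sum_{i\ne j}D_{ij}=\frac1p\sum_{i\ne j}\alpha_{ij}+o_P(p).$$
Thus there are $p\bar\mu+o_P(p)$ false ordered selections, of which $p\bar\kappa+o_P(p)$ are reciprocated. Each false AND edge accounts for two reciprocated selections. The number of false OR edges is the number of false ordered selections minus the number of false AND edges. ∎

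### 3.2. Discussion of the Limits

**Corollary 1.** *In the setting of Theorem 1, the following hold up to terms $o_P(1)$.*

*(i) The OR graph exceeds the nominal level:*
$$\mathrm{FDP}(\hat E_\vee)=\frac{2\bar\mu-\bar\kappa}{\bar s+2\bar\mu-\bar\kappa}\ \ge\ q\,\frac{\Delta+1}{\Delta+q}.$$

*(ii) If no node is isolated, then $\mathrm{FDP}(\hat E_\vee)\le4q$. No smaller constant works for all $q$.*

*(iii) If $\min_i(1-\sigma_i^2)\log p\to\infty$, then $\mathrm{FDP}(\hat E_\vee)=2\bar\mu/(\bar s+2\bar\mu)$ and $\mathrm{FDP}(\hat E_\wedge)=0$.*

*Proof.* We have $|E|=p\bar s/2$. Since $H_a(t,t')\le t$, we also have $\bar\kappa\le\bar\mu$, and Lemma 1 gives (i). In (iii), no node is isolated and $a_{ij}\to\infty$ uniformly, so $\bar\kappa\to0$ by dominated convergence.

For (ii), Lemma 1 gives $\mu_s/s\le x:=(1-q)^{-2}-1$ when $s\ge1$. The FDP is then at most $2x/(1+2x)\le2x/(1+x)\le4q$. For a perfect matching with a fixed nonzero correlation, (iii) and Lemma 1 give an FDP of at least $4q/(1+3q)$. ∎

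The excess in (i) has two sources. A node of degree $s$ admits about $q(s+1)$ false neighbors, which is more than $qs$. The OR rule then merges the two copies of each true edge, while in case (iii) almost every false edge has only one copy. The transition to case (iii) occurs when the explained variance $1-\sigma_i^2$ is of order $1/\log p$.

### 3.3. False Edges under Smaller Penalties

Corollary 1(iii) suggests that the BH weights, which start near $\ell$, are larger than the AND rule needs. We now use the constant weights $\lambda_0=\sqrt\gamma\,\ell$. For node $i$, define
$$B(y)=\arg\min_b\ \tfrac12b^\top\Sigma b-y^\top b+\lambda_0\|b\|_1,\qquad W(y)=y-\Sigma B(y).$$
The vector $b^{*i}=B(\Sigma\theta^i)$ is the noiseless LASSO fit at that node.

**Theorem 2.** *Assume (A1), (A2) and $n\ge p^{2(1-\gamma)_++\epsilon}$ for a fixed $\epsilon>0$. Use the constant weights.*

*(a) If $i$ and $j$ lie in different components, then*
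$$\mathbb P(\{i,j\}\in\hat E_\vee)=p^{-\gamma+o(1)},\qquad \mathbb P(\{i,j\}\in\hat E_\wedge)=p^{-2\gamma/(1+\sigma_i\sigma_j)+o(1)}.$$

*(b) If $\gamma>1$, then $\mathbb E|\hat E_\vee\setminus E|=o(p)$. If all $\sigma_i^2\le\rho$ for a fixed $\rho$, and $\gamma>(1+\rho)/2$, then $\mathbb E|\hat E_\wedge\setminus E|=o(p)$.*

*(c) If $|b^{*i}_j|\to\infty$, then $\mathbb P(j\in\hat N_i)\to1$. Under (A4), this applies at both ends of every edge.*

*(d) If $\gamma<1$, then $|\hat N_i|\to\infty$ in probability for every $i$.*

Suppose that all $\sigma_i^2\le\rho<1$, that (A4) holds and that $(1+\rho)/2<\gamma<1$. Then the FDP of each neighborhood tends to one, while the FDP of the AND graph tends to zero.

In this range we can no longer rely on the selected variables being far apart, so we use concentration instead. Write $\Sigma=QQ^\top$ with $Q$ square. LASSO duality gives
$$W(y)=Q\,\Pi(Q^{-1}y),\tag{12}$$
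where $\Pi$ is the Euclidean projection onto $\{x:\|Qx\|_\infty\le\lambda_0\}$. Almost everywhere, the Jacobian of $\Pi$ is the orthogonal projector onto the complement of the span of the active rows of $Q$ [16]. The rows of $Q$ have unit length, so each $W_l(y+Q\zeta)$ is 1-Lipschitz in $\zeta$.

**Lemma 6.** *Assume (A1). Let $y$ be deterministic, $b^*=B(y)$ and $w^*=W(y)$. Suppose that $\|w^*\|_2=O(\ell)$, and that $|w^*_l|\le(1-\eta')\lambda_0$ outside a set $U$ of bounded size, with $\eta'\in(0,1)$ fixed. If $Z\sim\mathcal N(0,\Sigma)$, then*
$$\|\mathbb EW(y+Z)-w^*\|_2=O(1).$$
*Moreover, $|b_j^*|\to\infty$ implies $|B_j(y+Z)|\to\infty$ in probability.*

*Proof.* Put $b^0=B(Z)$ and $w^0=W(Z)$. Each $w^0_l$ is an odd 1-Lipschitz function of a standard normal vector. So $\mathbb Ew^0_l=0$ and $\mathbb P(|w^0_l|\ge t)\le2e^{-t^2/2}$. In particular, $\mathbb P(b^0_l\ne0)\to0$.

Test $b^*+b^0$ as a solution for the input $y+Z$. Its residual is $w^*+w^0$. Let $e_l$ be the distance from $w_l^*+w_l^0$ to $\lambda_0\,\partial|b_l^*+b_l^0|$.

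For $l\notin U$ we have $b^*_l=0$, so $e_l\le|w_l^*|\,\mathbb 1\{|w_l^0|\ge\eta'\lambda_0\}$. For $l\in U$ we have $e_l\le3|w_l^0|$, as one sees by treating $b_l^0=0$ and $b_l^0\ne0$ separately. Hence $\mathbb E\|e\|_2^2=O(1)$. Strong convexity gives
$$\|B(y+Z)-b^*-b^0\|_2\le M\|e\|_2,$$
and both claims follow. ∎

**Lemma 7.** *Assume (A1) and (A3), and fix $m$ and $\delta\in(0,1)$. With probability tending to one, the following holds for all weights with $\lambda_1\le\ell^2$ simultaneously. Every solution of (1) with $R=|\hat N_i|\le m$ satisfies $\|h\|_2\lesssim1$, equation (5) with $k=1$, and $\lambda_{R+1}\ge(1-\delta)\ell$.*

*Proof.* The support of $h$ has bounded size, so $\|h\|_1\le C\|h\|_2$. Step 3 of Lemma 3 uses nothing about the weights except $\lambda_1\lesssim1$, and it gives the first two claims. In particular, the number of indices with $|(\Sigma h)_l|>1$ is $\lesssim1$.

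There are $p^{1-o(1)}$ pairwise far indices, and their entries in $\tilde Z_i$ are independent standard normals. With probability tending to one, at least $p^c$ of them have $|z_l|>(1-\delta/2)\ell$. One of these is unselected and has $|w_l|\ge(1-\delta)\ell$. Now apply (2). ∎

**Proof of Theorem 2.** For a non-edge, apply Lemma 2 with $I=\{i,j\}$. For part (c), take $I=\{i\}$. Put $b^\circ=B(\Sigma\theta+Z_i)$ and $w_i^\circ=W(\Sigma\theta+Z_i)$.

*Reduction to the population design.* The vector $b^\circ-\theta$ satisfies (7) with $Z_i$ in place of $z$. The proof of Lemma 3, with $S=\Sigma$ and $\chi=\hat\chi=1$, shows that $b^\circ$ has $\lesssim k$ nonzero entries. So does $u=\theta+h-b^\circ$. Monotonicity of the subdifferential and (5) give
$$\|u\|_2^2/M\le(z-Z_i+\varepsilon)^\top u\lesssim(k/\sqrt n)\|u\|_2.$$
Hence, w.o.p.,
$$\|\theta+h-b^\circ\|_2=o(1),\qquad \|w-w_i^\circ\|_\infty=o(1).\tag{13}$$

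By (A2), the noiseless fit restricted to $N_i$ also solves the unrestricted problem. Its residual $w^*_i=W(\Sigma\theta)$ equals $\Sigma_{\cdot N}\Sigma_{NN}^{-1}(w_i^*)_N$. This vector has norm $O(\ell)$, is at most $(1-\eta)\lambda_0$ in magnitude off $N_i$, and vanishes outside the component of $i$. Also $\|b^{*i}-\theta\|_2=O(\ell)$. Lemma 6 and (13) prove (c). Lemma 7 proves (d).

*Upper bounds.* Write $G_i=\Sigma_{-I,-I}^{1/2}\zeta_i$ and $Z_i=Q(\xi_{ij},\zeta_i)$. The first column of $Q$ has a single nonzero entry, equal to $\sigma_j$, in row $j$. We compute the gradient of $w^\circ_{ij}$ from (12).

If row $j$ is active, the gradient is zero. Otherwise the projector fixes the first coordinate direction. The derivative in $\xi_{ij}$ is then $\sigma_j$, and the gradient in $\zeta_i$ has squared norm at most $1-\sigma_j^2$. The same holds with $i$ and $j$ exchanged. As functions of the standard normal vector $(\xi_{ij},\zeta_i,\zeta_j)$,
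$$\|\nabla(w^\circ_{ij}\pm w^\circ_{ji})\|_2^2\le(\sigma_i+\sigma_j)^2+(1-\sigma_i^2)+(1-\sigma_j^2)=2(1+\sigma_i\sigma_j).$$

By (13), selection of $j$ at node $i$ forces $|w^\circ_{ij}|\ge\lambda_0-o(1)$. Gaussian concentration and Lemma 6 give, up to additive terms $O(p^{-C})$ with $C$ arbitrary,
$$\mathbb P(j\in\hat N_i)\le2\exp\Big(-\frac{(\lambda_0-|w^*_{ij}|-O(1))^2}2\Big),$$
$$\mathbb P(\{i,j\}\in\hat E_\wedge)\le4\exp\Big(-\frac{(2\lambda_0-|w^*_{ij}|-|w^*_{ji}|-O(1))^2}{4(1+\sigma_i\sigma_j)}\Big).$$
These prove the upper bounds in (a).

For fixed $\delta>0$, only $O(p)$ non-edges have $\max(|w^*_{ij}|,|w^*_{ji}|)>\delta\ell$. Each of them is selected with probability $o(1)$. If $\delta$ is small, every other non-edge is included with probability $O(p^{-1-c})$ under the respective condition in (b). This proves (b).

*Lower bounds.* Let $i$ and $j$ lie in different components. Put $\varrho=\sigma_i\sigma_j$ and $t=(\lambda_0+\sqrt\ell)/(1+\varrho)$. Shift $(\xi_{ij},\zeta_i,\zeta_j)$ by $t\,\nabla(Z_{ij}+Z_{ji})$, a vector of length $v=t\sqrt{2(1+\varrho)}$. This adds $t\Sigma_{lj}+t\varrho\,\mathbb 1\{l=j\}$ to $Z_{il}$.

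On the component of $j$, the noiseless fit for the shifted input has one nonzero coefficient, $b^*_j=\sqrt\ell$. Indeed, its residual is $\lambda_0$ at $j$. At the other nodes of the component it is $(t-\sqrt\ell)\Sigma_{lj}$, of magnitude at most $(1-1/M)\lambda_0$.

Lemma 6 therefore applies at both ends. After the shift, the coefficients of $b^\circ$ for the pair both exceed one in magnitude with probability at least $1/2$. By the Neyman–Pearson lemma, this event has probability at least
$$\bar\Phi(v)=p^{-2\gamma/(1+\varrho)+o(1)}$$
before the shift. Equation (13) transfers the bound to $\hat E_\wedge$. For $\hat E_\vee$, use the shift $(\lambda_0+\sqrt\ell)\nabla Z_{ij}$ in the same way. ∎

### 3.4. A Gap in Sample Size

A smaller penalty detects weaker edges. To quantify this, fix $r\in(0,1)$ and $\tau>0$. Let the graph consist of $p/4$ disjoint paths $1-2-3-4$. On each path the variables form a Markov chain with consecutive correlations $r,\omega,r$, where $\omega>0$ and
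$$n=\frac{\tau\log p}{\omega^2(1-r^2)},\qquad n\ge p^{r^2}.$$
This permits $n\ll p$. We say that $\hat E$ *almost recovers* the graph if $|\hat E\,\triangle\,E|=o_P(p)$.

**Theorem 3.** *In this model:*

*(a) If $\tau>2-r^2$, the AND rule with suitable constant weights almost recovers the graph.*

*(b) If $\tau>2$, so does the OR rule.*

*(c) Let $\tau<2$, and use any weights with $\lambda_1\le2\log p$. They may depend on the node and on the data. If $|\hat E_\vee|=O_P(p)$, then $\hat E_\vee$ contains only $o_P(p)$ of the $p/4$ middle edges. In particular, the OR rule does not almost recover the graph.*

*Proof.* Assumptions (A1)–(A3) hold, $\omega$ is negligible, and all $\sigma_i^2\le1-r^2$. At node 2,
$$\Theta_{22}=\frac1{1-r^2}+\frac{\omega^2}{1-\omega^2},\qquad \Theta_{23}=-\frac{\omega}{1-\omega^2},$$
so $\theta^2_3=(\sqrt{\tau/2}+o(1))\ell$. The coefficients $\theta^i_j$ of the outer edges are of order $\sqrt n$.

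The two neighbors of node 2 have correlation $r\omega\to0$. For $\gamma<\tau/2$ it follows that
$$b^{*2}_3=(\sqrt{\tau/2}-\sqrt\gamma+o(1))\ell\to\infty.$$
Node 3 is symmetric. For (a), apply Theorem 2 with $1-r^2/2<\gamma<\min(1,\tau/2)$. Its sample size condition holds because $2(1-\gamma)<r^2$. For (b), take $1<\gamma<\tau/2$.

For (c), fix $m$ and $\delta>0$ with $\sqrt{\tau/2}<1-\delta$. Work at node 2 on the event of Lemma 7, and suppose that $|\hat N_2|\le m$. With $b=\theta+h$, equation (5) reads
$$w_3=z_3+\theta_3-b_3-rb_4+o(1),\qquad w_4=z_4+r\theta_3-rb_3-b_4+o(1).$$
Every selected variable has $|w_l|\ge(1-\delta)\ell$, and $b_3^2+2rb_3b_4+b_4^2\ge0$. Therefore
$$(1-\delta)\ell\,(|b_3|+|b_4|)\le b_3w_3+b_4w_4\le\big(\theta_3+|z_3|+|z_4|+o(1)\big)(|b_3|+|b_4|).$$
With probability tending to one, this forces $b_3=b_4=0$ for all admissible weights at once.

So, apart from $o_P(p)$ exceptions, every middle edge in $\hat E_\vee$ has an endpoint with more than $m$ selected neighbors. There are at most $2|\hat E_\vee|/m$ such endpoints. Let $m\to\infty$. ∎

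## 4. Numerical Values

Table 1 evaluates the limits for $s$-regular graphs in the regime of Corollary 1(iii), at $q=0.05$. The intervals come from Lemma 1 and are rounded outward. They are not simulation results.

**Table 1.** Limiting FDP at $q=0.05$.

| Degree $s$ | Pooled neighborhoods, $\mu_s/(s+\mu_s)$ | OR rule | AND rule |
|---|---|---|---|
| 1 | 0.095–0.098 | 0.173–0.178 | 0 |
| 2 | 0.073–0.075 | 0.136–0.139 | 0 |
| 3 | 0.065–0.067 | 0.123–0.125 | 0 |
| 10 | 0.054–0.055 | 0.103–0.105 | 0 |

The row $s=3$ corresponds to the blocks of size four simulated in [2]. Those experiments, with $p=500$ and $n\le400$, reported an FDR near $0.05$. Theorem 1 makes no claim about those sizes, but it shows that the estimator (1) with BH weights does not keep that level in the limit.

## 5. Conclusions

At the penalty level where false edges appear, the symmetrization rule affects the result at first order. Under (A1)–(A4) and without isolated nodes, the averaging in nsSLOPE keeps the limiting graph-wise FDP below $\alpha$ when run at $q=\alpha/4$, and the factor 4 cannot be reduced. When neighbors explain a fixed share of each variance, the AND rule removes almost all false edges and keeps almost all true ones. In the path model, it succeeds with $1-r^2/2$ times the sample size that the OR rule requires.

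Three limitations remain. The results assume bounded degrees. The constants in Theorem 3 compare the two rules and are not claimed to be information-theoretic limits. For the AND rule, Theorem 2(a) gives the exact error exponent with constant weights, but we have not proved that $2-r^2$ is necessary for all weight sequences.
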